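# A Basin Analysis of Maximal Coding Rate Reduction: Sharp Limits of Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized maximal coding rate reduction (MCR²) objective has a benign landscape, so randomly initialized gradient methods converge to a local maximizer. Experiments have suggested that this maximizer is global when the classes are balanced. We show that the landscape theory cannot be strengthened in this way, and we locate its limits. Let $d$ be the feature dimension, $\nu$ the normalized regularization weight, and $\kappa<1$ an explicit function of the initial variance. From Gaussian initialization, gradient flow and gradient descent converge to the **zero representation** with high probability once the class sizes exceed a constant times $d\,e^{2\kappa/\nu}$. For gradient flow with balanced classes, this threshold is sharp up to a constant factor. When one class is strictly smallest and has at least $d$ samples, gradient flow reaches a global maximizer with probability at most $2e^{-cd^2}$, and the order $d^2$ is optimal. For two classes we find the limiting law of the learned ranks throughout the transition: they count the eigenvalues of a Gaussian symmetric matrix beyond two explicit levels.

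## 1 Introduction

### 1.1 Background and Motivation

The MCR² principle [3, 4] learns features by expanding the whole data set while compressing each class. Wang et al. [1] analyzed its regularized form. In an explicit range of the regularization weight, they showed that the classes occupy orthogonal subspaces at each local maximizer and that all other critical points are strict saddles. They concluded that gradient descent from a random point finds discriminative features. In their experiments from Gaussian initialization, it always reached a global maximizer for balanced classes, and only a local one for unbalanced classes [1, Appendix E.1].

Local maximizers differ greatly in quality, however. Their total rank can be anything from $0$ to the feature dimension, and the zero matrix is one of them. The practical meaning of the landscape theorem therefore depends on the probabilities of the different basins of attraction. We study these probabilities for the objective and the initialization used in [1].

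### 1.2 Our Contributions

**A sharp threshold for collapse.** With many samples per class, the initial class covariances are nearly equal. The dynamics can amplify their differences only by a bounded factor, however large the initialization is. We compute this factor and obtain the sample size at which all features start to converge to zero (Theorem 1).

**An exponentially small global basin.** Time-reversed gradient flow preserves the semidefinite order between class covariances. With a unique smallest class, global convergence therefore requires an initial event of probability $e^{-\Omega(d^2)}$ (Theorem 2).

**The exact outcome for two classes.** We determine the limiting distribution of the learned ranks (Theorem 3). It describes the passage from global convergence to total collapse, and it shows that the exponent in Theorem 2 has the right order.

### 1.3 Related Work

**Optimization of MCR².** The closest works are [1] and its sequel [2]. The sequel proves a local error bound and deduces almost sure convergence to some local maximizer at an eventually linear rate. Neither determines which maximizer is reached. Both allow all class ranks to vanish, so the local optimality of zero is known. Our contribution concerns the size of its basin and of the others.

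**Landscapes versus trajectories.** Gradient methods almost surely avoid strict saddles [5], but escaping them can take exponential time [6]. Weight decay can make the origin a local optimum of a deep linear network [7], and small initialization can lead to spurious minima on an otherwise favorable landscape [8]. The collapse found here is caused by concentration of the sample covariances and occurs at every initialization scale. Our order argument adapts the classical comparison technique for matrix Riccati equations [9].

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\mu_i(A)$ for the eigenvalues of $A$, and $\{A,B\}=AB+BA$. A GOE matrix is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. The digamma function is $\psi$. As in [1], "gradient descent" means ascent on the objective.

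## 2 Problem Setup

### 2.1 The Regularized MCR² Problem

There are $K\ge2$ classes, with feature matrices $Z_k\in\mathbb R^{d\times m_k}$. Put $Z=[Z_1,\dots,Z_K]$, $m=\sum_km_k$ and $\pi_k=m_k/m$. For a precision $\epsilon>0$, let $\alpha=d/(m\epsilon^2)$. The problem is to maximize

$$
F(Z)=\frac12\log\det(I+\alpha ZZ^T)-\sum_k\frac{\pi_k}{2}\log\det\Big(I+\frac{\alpha}{\pi_k}Z_kZ_k^T\Big)-\frac\lambda2\|Z\|_F^2 .
$$

Define

$$
\nu=\frac\lambda\alpha,\qquad \Sigma_k=\frac{\alpha}{\pi_k}Z_kZ_k^T,\qquad \Sigma=\sum_k\pi_k\Sigma_k .
$$

Then

$$
2F=\log\det(I+\Sigma)-\sum_k\pi_k\log\det(I+\Sigma_k)-\nu\operatorname{tr}\Sigma. \tag{1}
$$

We assume $0<\nu\le1$. This contains the range $\nu\le(1-\sqrt{\pi_{\max}})/(1+\sqrt{\pi_{\max}})$ studied in [1]. We also set

$$
f_k(y)=\log(1+y)-\pi_k\log(1+y/\pi_k)-\nu y,\qquad f_k^*=\max_{y\ge0}f_k(y).
$$

### 2.2 Gradient Methods and Their Initialization

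Let $E=(I+\Sigma)^{-1}$ and $E_k=(I+\Sigma_k)^{-1}$, so that $\nabla_{Z_k}F=\alpha(E-E_k-\nu I)Z_k$. Gradient descent (GD) is the iteration $Z^{j+1}=Z^j+\eta_j\nabla F(Z^j)$. We call its steps *admissible* if $0\le\eta_j\le1/(2\alpha)$ and $\sum_j\eta_j=\infty$. This includes the constant steps analyzed in [2].

Gradient flow is $\dot Z=\alpha^{-1}\nabla F(Z)$. The covariances then satisfy the closed system

$$
\dot\Sigma_k=\{E-E_k-\nu I,\ \Sigma_k\}. \tag{2}
$$

Since $F$ is analytic and $-F$ is coercive, Łojasiewicz's theorem [11] shows that the flow converges to a critical point $Z^\infty$. We write $r_k=\operatorname{rank}Z_k^\infty$.

The initial entries of $Z$ are independent $N(0,\sigma^2)$. Thus $\Sigma_k(0)=s_0W_k$, where $W_k=X_kX_k^T/m_k$, the $X_k$ are independent standard Gaussian matrices, and

$$
s_0=\frac{d\sigma^2}{\epsilon^2},\qquad \kappa:=\frac{s_0}{1+s_0}\in(0,1).
$$

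## 3 Main Results

### 3.1 The Collapse Threshold

**Theorem 1 (Collapse threshold).** *Let $n=\min_km_k$.*

*(i) There are absolute constants $c,C>0$ with the following property. If*

$$
n\ge C(d+\log K)\,e^{2\kappa/\nu},
$$

*then with probability at least $1-2\exp(-cn\,e^{-2\kappa/\nu})$, gradient flow converges to $Z=0$, and so does GD for every admissible step sequence.*

*(ii) For each $\rho\in(0,1)$ there are $c_\rho,C_\rho>0$ with the following property. If the classes are balanced, $K\le2^d$, and*

$$
C_\rho\, d\le n\le c_\rho\, d\,e^{2\kappa/\nu},
$$

*then with probability at least $1-\rho$,*

$$
F(Z^\infty)>0,\qquad \operatorname{rank}Z^\infty\ge c_\rho\Big(\kappa-\frac\nu2\log\frac nd\Big)^2\frac{d}{\log(1/\nu)} .
$$

The proof is in Section C.1.

**Comparison with the landscape theory.** For balanced classes, [1] allows $\lambda$ to be a constant multiple of $\alpha$. This is the natural scaling, since it keeps the covariances at a maximizer fixed as $m$ grows. Theorem 1 shows that the usable range ends at

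$$
\lambda=\frac{2\kappa\,\alpha}{\log(n/d)+O(1)} .
$$

For example, take ten balanced classes and $\nu=0.3$, well inside the range of [1]. Then $\max F\ge\frac d2f_1(2)>0.09d$ whenever $n\ge d$. Yet once $n/d$ exceeds an absolute constant, GD converges to zero with high probability. Increasing $\sigma$ cannot prevent this, because $\kappa<1$.

### 3.2 The Global Basin for Unbalanced Classes

**Theorem 2 (Exponentially small global basin).** *Suppose that $d\le m_1<m_k$ for all $k\ge2$, and that $\max F>0$. Then, for an absolute constant $c>0$,*

$$
\mathbb P(Z^\infty\text{ is a global maximizer})\le\mathbb P(W_1\succeq W_2)\le2e^{-cd^2}.
$$

The proof is in Section C.2. The bound is uniform in $\lambda$, $\epsilon$ and $\sigma$, and an imbalance of one sample suffices. Independent restarts therefore need $e^{\Omega(d^2)}$ attempts to find a global maximizer. As noted in [1], the global maximizer is undesirable in this setting, since one class takes every dimension. Theorem 2 shows that gradient flow avoids it.

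### 3.3 The Limit Law for Two Classes

**Theorem 3 (Law of the learned ranks).** *Let $K=2$ and fix $d,\epsilon,\sigma$. Let $m\to\infty$ in such a way that*

$$
\pi_k\to p_k\in(0,1),\qquad \liminf\nu\log m>0,\qquad \sqrt{\frac{m_1m_2}{m}}\;e^{-\kappa/\nu}\to\omega\in[0,\infty).
$$

*Put $a_k=\exp(\psi(1)-\psi(1-p_k))$, and let $g_1,\dots,g_d$ be the eigenvalues of a $d\times d$ GOE matrix $G$. Then, in distribution,*

$$
(r_1,r_2)\ \longrightarrow\ \big(\#\{i:g_i>\omega a_1\},\ \#\{i:g_i<-\omega a_2\}\big).
$$

*Moreover, with probability tending to one, $(Z_1^\infty)^TZ_2^\infty=0$ and $2F(Z^\infty)=r_1f_1^*+r_2f_2^*$.*

The proof is in Section C.3.

**Balanced classes.** Here $a_1=a_2=4$, so the total rank counts the eigenvalues with $|g_i|>2\sqrt m\,e^{-\kappa/\nu}$. If $\omega=0$, the flow reaches a global maximizer with probability tending to one. Together with Theorem 1, this gives a complete transition. For $\nu=\gamma/\log m$, the limit is globally optimal when $\gamma<2\kappa$ and zero when $\gamma>2\kappa$, in each case with probability tending to one.

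**Unbalanced classes.** The level $a_k$ increases with $p_k$, so the larger class is the more likely to lose dimensions near the threshold. When $\omega=0$, the ranks follow the inertia of $G$, regardless of the class proportions.

If $\omega=0$ and $p_1<p_2$, the probability of global convergence tends to $\mathbb P(G\succ0)$. Shifting the event $\{\|G\|<3\sqrt d\}$ by $3\sqrt d\,I$ shows that this probability is at least $e^{-Cd^2}$. Hence the order $d^2$ in Theorem 2 is optimal. Dean and Majumdar [10] computed the rate of this probability to be $(\log3)d^2/4$.

## 4 Proofs of Main Results

This section states the main ingredients. Their proofs are in Section B.

### 4.1 Analysis of the Initial Phase

When all covariances equal $sI$, only the regularizer acts. We measure the trajectory against this solution, using a new clock $\tau$:

$$
s(t)=s_0e^{-2\nu t},\qquad \theta=\frac{s}{1+s},\qquad \tau=\frac{\kappa-\theta}{\nu}.
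$$

The whole time axis corresponds to the bounded interval $0\le\tau<\kappa/\nu$. Write

$$
\Sigma_k=s(I+B_k),\qquad \bar B=\sum_k\pi_kB_k,\qquad D_k=B_k-\bar B,\qquad b=\max_k\|B_k\|,
$$

and let $b_0$ be the initial value of $b$.

**Proposition 1.** *The following hold for arbitrary initial covariances.*

*(i) Along gradient flow, if $\tau<\kappa/\nu$ and $b_0e^\tau\le1/600$, then $b(\tau)\le3b_0e^\tau$ and*

$$
\|B_k(\tau)-\bar B(0)-e^\tau D_k(0)\|\le600(b_0e^\tau)^2 .
$$

*(ii) If $b_0\le e^{-\kappa/\nu-3}/600$, then gradient flow and admissible GD converge to zero.*

The differences between classes thus grow like $e^\tau$, and the total available amplification is $e^{\kappa/\nu}$. Their initial size is about $\sqrt{d/n}$, which explains the threshold.

### 4.2 Analysis of the Semidefinite Order

**Proposition 2.** *Along gradient flow, $\Sigma_1(T)\succeq\Sigma_2(T)$ implies $\Sigma_1(0)\succeq\Sigma_2(0)$.*

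**Lemma 1.** *If $d\le m_1\le m_2$, then $\mathbb P(W_1\succeq W_2)\le2e^{-cd^2}$ for an absolute constant $c>0$.*

### 4.3 Analysis of Two Classes

For diagonal covariances, (2) splits into $d$ copies of

$$
\dot x_k=2x_k\Big(\frac1{1+x}-\frac1{1+x_k}-\nu\Big),\qquad x=\pi_1x_1+\pi_2x_2 . \tag{3}
$$

For $0<\xi<1$, call $(x_1,x_2)$ *$\xi$-settled* if its smaller entry is at most $\xi$ and its larger entry lies outside $(\xi,1/\xi)$.

**Proposition 3.** *In the regime of Theorem 3, start (3) at $s_0(1+\pi_2\zeta,\,1-\pi_1\zeta)$, where $\sqrt{m_1m_2/m}\,\zeta\to g>0$ and $g\ne\omega a_1$. Fix a sufficiently large constant $A$, and define $t_1$ by $\tau(t_1)=\frac12\log m-A$. After passing to a subsequence, there is a constant $L$ such that the following hold for large $m$.*

*(i) For all $t\ge t_1+L/\nu$, we have $x_2\le\nu/2$ and*

$$
x_1\le\frac\nu2\quad\text{if }g<\omega a_1,\qquad \frac1{L\nu}\le x_1\le\frac L\nu\quad\text{if }g>\omega a_1 .
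$$

*(ii) For each fixed $\xi$, the set of times $t\ge t_1$ at which the pair is not $\xi$-settled has measure $O_\xi(1)$.*

The true initial covariances do not commute, so we need a stability estimate. Let $R(Y)=\frac12\log\det(I+YY^T)$. For $Y=[Y_1,Y_2]$ with $d\times d$ blocks, put

$$
\Phi(Y)=R(Y)-\sum_k\pi_kR(Y_k/\sqrt{\pi_k})-\frac\nu2\|Y\|_F^2 .
$$

If $\Sigma_k=Y_kY_k^T/\pi_k$, then $\Phi=F$, and the flow $\dot Y=\nabla\Phi(Y)$ induces (2).

**Lemma 2.** *The Hessian of $\Phi$ is globally bounded and Lipschitz. Suppose that $Y_k=(\pi_k\Sigma_k)^{1/2}$, the $\Sigma_k$ are diagonal, and every pair of corresponding diagonal entries is $\xi$-settled. Then $\nabla^2\Phi(Y)\preceq C\xi I$. The constants depend only on $d$ and a lower bound for $\min_k\pi_k$.*

## 5 Conclusion

The benign landscape of regularized MCR² does not ensure that randomly initialized gradient methods learn a nonzero representation. For gradient flow with balanced classes, the regularization must be smaller than about $2\kappa\alpha/\log(n/d)$. With a unique smallest class of at least $d$ samples, no choice of regularization or initial variance makes a global maximizer of positive value likely.

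Some questions remain. For $K\ge3$, we prove a rank lower bound below the threshold, but not full rank. Theorem 3 keeps $d$ fixed, and only Theorem 1(i) is proved for discrete steps.

## References

[1] P. Wang, H. Liu, D. Pai, Y. Yu, Z. Zhu, Q. Qu, Y. Ma. A global geometric analysis of maximal coding rate reduction. ICML, 2024. arXiv:2406.01909.

[2] P. Wang, P. Chen, H. Liu, R. Jiang. A local geometric analysis of maximal coding rate reduction via error bounds. arXiv:2610.05072, 2026.

[3] Y. Yu, K. H. R. Chan, C. You, C. Song, Y. Ma. Learning diverse and discriminative representations via the principle of maximal coding rate reduction. NeurIPS, 2020.

[4] K. H. R. Chan, Y. Yu, C. You, H. Qi, J. Wright, Y. Ma. ReduNet: A white-box deep network from the principle of maximizing rate reduction. JMLR 23, 2022.

[5] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. Math. Program. 176, 2019.

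[6] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.

[7] L. Ziyin, B. Li, X. Meng. Exact solutions of a deep linear network. NeurIPS, 2022.

[8] E. Boursier, M. Bowditch, M. Englert, R. Lazić. Favorability of loss landscape with weight decay requires both large overparametrization and initialization. arXiv:2505.22578, 2025.

[9] W. T. Reid. *Riccati Differential Equations*. Academic Press, 1972.

[10] D. S. Dean, S. N. Majumdar. Large deviations of extreme eigenvalues of random matrices. Phys. Rev. Lett. 97, 2006.

[11] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria 1982–1983, Bologna, 1984.

[12] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

[13] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8, 2001.

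# Supplementary Material

## A Preliminaries

We use two Gaussian estimates. By [12, Theorem II.13], if $u\ge0$ and $y=(\sqrt d+u)/\sqrt n\le1$, where $n\le m_k$, then

$$
\mathbb P(\|W_k-I\|>3y)\le2e^{-u^2/2}. \tag{4}
$$

By [13, Theorem 8], a nonzero nonnegative polynomial $P$ of degree at most four in Gaussian variables satisfies

$$
\mathbb P(P\le\xi\,\mathbb EP)\le C\xi^{1/4}\qquad(\xi>0), \tag{5}
$$

with $C$ absolute.

The next lemma collects static bounds, in the spirit of [1, Lemma 1 and Theorem 1].

**Lemma 3.**

*(i) $2F(Z)\le\operatorname{rank}(Z)\log(1/\nu)$.*

*(ii) $2F\le\sum_{k,i}f_k(\pi_k\mu_i(\Sigma_k))$, and*

$$
f_k(y)\le(1-\pi_k)\log(1+y)-\nu y\le(1-\pi_k)\log(1/\nu).
$$

*(iii) If $d\le m_1=\min_km_k$, then $2\max F=df_1^*$. If also $f_1^*>0$ and $m_1<m_k$ for all $k\ge2$, then every global maximizer has $\Sigma_1\succ0$ and $\Sigma_k=0$ for $k\ge2$.*

*Proof.* Part (i) follows from (1) and $\log(1+y)-\nu y\le\log(1/\nu)$. Part (ii) also uses the inequality $\log\det(I+\sum A_k)\le\sum\log\det(I+A_k)$ for $A_k\succeq0$ [4, Lemma 10].

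For (iii), note that $p\mapsto p\log(1+y/p)$ is strictly increasing when $y>0$. Hence

$$
\sum_k\pi_k\log\det(I+\Sigma_k)\ge\pi_1\sum_k\log\det\Big(I+\frac{\pi_k\Sigma_k}{\pi_1}\Big)\ge\pi_1\log\det\Big(I+\frac{\Sigma}{\pi_1}\Big).
$$

Thus $2F\le\sum_if_1(\mu_i(\Sigma))\le df_1^*$, and equality is attained using class 1 alone. Under the extra assumptions, equality in the first displayed inequality forces $\Sigma_k=0$ for $k\ge2$. The condition $f_1^*>f_1(0)$ then forces $\Sigma\succ0$. ∎

**Lemma 4.** *At every time $t$, the rank $r_k$ is at most the number of eigenvalues of $\Sigma_k(t)$ that are at least $\nu$.*

*Proof.* The path $\Sigma_k(t)$ is analytic, so its eigenvalues and unit eigenvectors can be chosen analytically. By (2), an eigenvalue $x$ with eigenvector $v$ satisfies

$$
\dot x=2x\Big(v^TEv-\frac1{1+x}-\nu\Big)\le2x(x-\nu).
$$

Once it is below $\nu$, it tends to zero. ∎

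## B Proofs in Section 4

### B.1 Proof of Proposition 1

The resolvent identity gives

$$
E-E_k=\frac{s}{(1+s)^2}N_k,\qquad N_k=(I+\theta\bar B)^{-1}D_k(I+\theta B_k)^{-1}.
$$

In particular, $N_k$ is symmetric. For $b\le1/2$, we have $\|N_k\|\le8b$ and $\|N_k-D_k\|\le12b^2$. Since $\dot\tau=2s/(1+s)^2$, equation (2) becomes

$$
\frac{dB_k}{d\tau}=\frac12\{N_k,I+B_k\}=D_k+Q_k,\qquad\|Q_k\|\le20b^2. \tag{6}
$$

The map $\mathcal L:(B_k)\mapsto(D_k)$ is a projection. For $u\ge1$, the map $I+(u-1)\mathcal L$ has norm at most $2u$ with respect to $\max_k\|\cdot\|$. This applies to $e^{\tau\mathcal L}$, with $u=e^\tau$.

As long as $b\le3b_0e^\tau$, Duhamel's formula bounds the error in (i) by

$$
2\int_0^\tau e^{\tau-\tau'}\,20\,(3b_0e^{\tau'})^2\,d\tau'\le360(b_0e^\tau)^2 .
$$

This gives $b\le2.6\,b_0e^\tau$, so a continuity argument proves (i). Under the hypothesis of (ii), this estimate holds for all time. Hence $\Sigma_k\preceq2s(t)I\to0$.

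For GD, put $h_j=\alpha\eta_j$, $w_j=1-h_j\nu$ and $s_{j+1}=w_j^2s_j$. Define $\theta_j$ and $B_k$ relative to $s_j$. The update is exactly

$$
I+B_k^+=\Big(I+\frac{\delta_j}2N_k\Big)(I+B_k)\Big(I+\frac{\delta_j}2N_k\Big),\qquad \delta_j=\frac{2h_j}{w_j}\frac{s_j}{(1+s_j)^2}\le\frac12 .
$$

Therefore $B_k^+=B_k+\delta_j(D_k+Q_k)$, where now $\|Q_k\|\le32b^2$. We also have

$$
\theta_j-\theta_{j+1}\ge h_j\nu(1+w_j)\frac{s_j}{(1+s_j)^2},\qquad \frac2{w_j(1+w_j)}\le(1-\nu/2)^{-2}\le1+3\nu .
$$

Summing gives $\sum_j\delta_j\le\kappa/\nu+3$. Thus $\Pi_j=\prod_{i<j}(1+\delta_i)$ satisfies $b_0\Pi_j\le1/600$.

Suppose that $b_i\le3b_0\Pi_i$ for all $i<j$. The discrete Duhamel formula and the identity $\sum_{i<j}\delta_i\Pi_i=\Pi_j-1$ give

$$
b_j\le2b_0\Pi_j+576b_0^2\Pi_j\sum_{i<j}\delta_i\Pi_i\le3b_0\Pi_j .
$$

By induction, $b_j\le1/200$ for all $j$. Since $\sum_jh_j=\infty$, we have $s_j\to0$, and so $Z^j\to0$. ∎

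### B.2 Proof of Proposition 2

Let $\Delta=\Sigma_1-\Sigma_2$ and $E^{(y)}=(I+y\Sigma_1+(1-y)\Sigma_2)^{-1}$. Since $E_k\Sigma_k=I-E_k$,

$$
\dot\Delta=\{E-\nu I,\Delta\}+2(E_1-E_2)=\{E-\nu I,\Delta\}-2\int_0^1E^{(y)}\Delta E^{(y)}\,dy .
$$

Let $\dot U=(E-\nu I)U$ with $U(0)=I$. Set $\Xi=U^{-1}\Delta U^{-T}$ and $S_y=U^{-1}E^{(y)}U$. Then

$$
\Xi(t)=\Xi(T)+2\int_t^T\!\!\int_0^1S_y\,\Xi\,S_y^T\,dy\,dt' .
$$

Along the given trajectory, this is a linear Volterra equation for $\Xi$ with continuous coefficients. If $\Xi(T)\succeq0$, all its Picard iterates are positive semidefinite. Hence $\Delta(0)=\Xi(0)\succeq0$. ∎

### B.3 Proof of Lemma 1

By decreasing $c$, we may assume $d\ge24$. Let $j=\lfloor d/3\rfloor$ and $\Delta=W_1-W_2$. Let $M$ be the block of $\Delta$ in rows $1,\dots,j$ and columns $j+1,\dots,3j$. If $\Delta\succeq0$, then

$$
\operatorname{tr}\Delta\ge2\|M\|_*\ge2j\det(MM^T)^{1/(2j)}. \tag{7}
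$$

Let $A_k$ consist of the first $j$ rows of $X_k$. Given these rows, the columns of $M$ are independent centered Gaussians with covariance $\sum_kA_kA_k^T/m_k^2$. Therefore

$$
\det(MM^T)\ge m_1^{-2j}\det(A_1A_1^T)\det(HH^T),
$$

where $H$ is a standard Gaussian $j\times2j$ matrix independent of $A_1$. By the Bartlett decomposition, the two determinants on the right form a product of $2j$ independent chi-square variables. The first $j$ have at least $2m_1/3$ degrees of freedom, and the others have at least $j$.

For $a\ge j\ge8$ and $u=j/4$, the inequality $\psi(x)\ge\log(x-1)$ gives

$$
\mathbb E(\chi_a^2)^{-u}=2^{-u}\frac{\Gamma(a/2-u)}{\Gamma(a/2)}\le(a-2u-2)^{-u}\le(a/4)^{-u}.
$$

By Markov's inequality, the product of the $2j$ ratios $\chi_a^2/a$ exceeds $(4e)^{-2j}$ except with probability $e^{-j^2/2}$. Outside this exceptional event, (7) implies

$$
\operatorname{tr}\Delta\ge z:=\frac j7\sqrt{j/m_1}.
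$$

On the other hand, $\operatorname{tr}\Delta=\chi^2_{dm_1}/m_1-\chi^2_{dm_2}/m_2$, with independent terms. Hence $\log\mathbb Ee^{v\operatorname{tr}\Delta}\le4dv^2/m_1$ for $0\le v\le m_1/4$. Taking $v=zm_1/(8d)$ yields

$$
\mathbb P(\operatorname{tr}\Delta\ge z)\le e^{-j^3/(784d)}.
$$

Since $j\ge d/4$, the lemma follows. ∎

### B.4 Proof of Proposition 3

Let $q=x_2/x_1\in(0,1)$. By (3),

$$
\frac{d\log x_1}{dt}=\frac{2\pi_2(1-q)x_1}{(1+x)(1+x_1)}-2\nu,\qquad \frac{d\log q}{dt}=-\frac{2(1-q)x_1}{(1+x_1)(1+x_2)}. \tag{8}
$$

Both $q$ and $x_2$ decrease. Also $x_1=O(1/\nu)$, and $x_1$ decreases whenever it is below $\nu$.

**The state at $t_1$.** Put $\beta=\lim\zeta e^{\tau(t_1)}=ge^{-A}/\sqrt{p_1p_2}$. Since $\omega<\infty$, the time $t_1$ exists for large $A$. For large $m$, Proposition 1(i) gives

$$
x_1(t_1)=s(t_1)(1+O(\beta)),\qquad 1-q(t_1)=\beta(1+O(\beta)). \tag{9}
$$

Moreover,

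$$
\frac{\theta(t_1)}\nu=\frac\kappa\nu-\tau(t_1)\longrightarrow\log\frac g{\omega\beta}, \tag{10}
$$

where the limit is $+\infty$ if $\omega=0$.

**The critical window.** Suppose $\omega>0$. Use the variable $\chi=x_1/\nu$ and the time $\nu(t-t_1)$. On compact sets, (8) converges in $C^1$ to

$$
\chi'=2\chi\big(p_2(1-q)\chi-1\big),\qquad q'=-2q(1-q)\chi .
$$

Direct differentiation shows that this system conserves

$$
V=q^{p_2}\big(\chi-\Psi(q)\big),\qquad \Psi(q)=\sum_{i\ge0}\frac{q^i}{i+p_2}.
$$

If $V>0$, then $\chi\ge1/p_2$, so $q\downarrow0$ and $\chi\to\infty$. If $V<0$, positivity of $\chi$ keeps $q$ away from zero. The solution is then bounded and converges, and the equation for $q$ forces $\chi\to0$.

Comparing $\Psi$ with $\sum_iq^i/(i+1)$ gives

$$
\Psi(q)=\log\frac1{1-q}+\log a_1+o(1)\qquad(q\uparrow1).
$$

Pass to a subsequence on which $(\chi,q)$ converges at $t_1$. By (9) and (10), its limit satisfies

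$$
\chi-\Psi(q)=\log\frac g{\omega a_1}+o(1)\qquad(A\to\infty).
$$

For large $A$, therefore, $V$ has the sign of $g-\omega a_1$.

We now use continuous dependence on compact time intervals. If $g<\omega a_1$, the true solution reaches $x_1<\nu/2$ within time $O(1/\nu)$, and $x_1=O(\nu)$ until then. This proves both claims in that case. If $g>\omega a_1$, it reaches any prescribed multiple of $\nu$ within time $O(1/\nu)$, again with $x_1=O(\nu)$ until then. When $\omega=0$, (9) and (10) show that $x_1$ already exceeds any such multiple at $t_1$.

**Growth of the surviving class.** Let $g>\omega a_1$. For $t\ge t_1$ we have $\pi_2(1-q)\ge\gamma:=p_2\beta/4$. On the interval $8\nu/\gamma\le x_1\le\gamma/(8\nu)$, equation (8) gives

$$
\dot x_1\ge\frac{\gamma x_1^2}{(1+x_1)^2}.
$$

Thus $x_1$ crosses this interval in time $O(1/\nu)$ and never returns below its upper end. It crosses any fixed compact subinterval of $(0,\infty)$ in time $O(1)$.

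Finally, $x_2\le\min\{s_0,x_1\}$. Once $x_1\ge(2s_0+1)/\pi_1$, equation (3) gives $d\log x_2/dt\le-1/(1+s_0)$. These facts prove (i) and (ii). ∎

### B.5 Proof of Lemma 2

Put $E=(I+YY^T)^{-1}$ and $\hat E=(I+Y^TY)^{-1}$. Differentiation gives

$$
\nabla^2R(Y)[H,H]=\operatorname{tr}(H^TEH\hat E)-\operatorname{tr}\big((Y^TEH)^2\big).
$$

The matrices $E$, $\hat E$ and $Y^TE$ are blocks of the inverse of $\begin{pmatrix}I&Y\\-Y^T&I\end{pmatrix}$. This inverse has norm at most one and is 1-Lipschitz in $Y$. The same formula applies to each class term, which proves the first assertion.

In the settled case, let $P_k$ project onto the coordinates where $\Sigma_k$ is at least $1/\xi$, and put $P_0=I-P_1-P_2$. A coordinatewise calculation gives, up to errors $O(\xi)$,

$$
E=P_0,\qquad \hat E=\operatorname{diag}(I-P_1,I-P_2),\qquad E_k=I-P_k .
$$

Also $\|Y^TE\|^2=O(\xi)$, and likewise for each class. Hence

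$$
\nabla^2\Phi[H,H]\le\sum_k\Big(\|P_0H_k(I-P_k)\|_F^2-\|(I-P_k)H_k(I-P_k)\|_F^2\Big)+C\xi\|H\|_F^2 .
$$

Each summand is nonpositive because $P_0\preceq I-P_k$. ∎

## C Proofs in Section 3

### C.1 Proof of Theorem 1

(i) Let $b_*=e^{-\kappa/\nu-3}/600$ and $u=b_*\sqrt n/6$. For large $C$ we have $u\ge\sqrt d$. By (4),

$$
\mathbb P(b_0>b_*)\le2Ke^{-b_*^2n/72}\le2\exp(-cn\,e^{-2\kappa/\nu}).
$$

Now apply Proposition 1(ii).

(ii) The quartic polynomial $\sum_k\pi_k\|D_k(0)\|_F^2$ has mean $(1-1/K)d(d+1)/n$. By (4), (5) and $K\le2^d$, there is $A=A(\rho)\ge1$ such that, with probability at least $1-\rho$,

$$
b_0\le A\sqrt{d/n},\qquad \sum_k\pi_k\|D_k(0)\|_F^2\ge\frac{d^2}{A^2n}.
$$

Set

$$
\beta=\frac1{2400A^2},\qquad \gamma=\frac{\beta^2}{18A^4},\qquad \tau_1=\frac12\log\frac nd+\log\frac\beta A .
$$

Choose $C_\rho$ and $c_\rho$ so that both $\tau_1$ and $\kappa/\nu-\tau_1$ are at least $6/\gamma$. Since $b_0e^{\tau_1}\le\beta$, Proposition 1(i) gives $b(\tau_1)\le1/2$ and

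$$
\Big(\sum_k\pi_k\|D_k(\tau_1)\|_F^2\Big)^{1/2}\ge\sqrt d\Big(\frac\beta{A^2}-1200\beta^2\Big)=\frac{\beta\sqrt d}{2A^2}.
$$

The function $B\mapsto\log\det(I+\theta B)$ is $\frac49\theta^2$-strongly concave on $\|B\|\le1/2$. At $\tau_1$, formula (1) therefore gives

$$
2F\ge\gamma\theta^2d-\frac32\nu sd=\theta^2d\Big(\gamma-\frac32\Big(\frac\nu\theta+\frac\nu{1-\theta}\Big)\Big)\ge\frac{\gamma\theta^2d}2 .
$$

Here we used $\theta=\nu(\kappa/\nu-\tau_1)$ and $1-\theta\ge\nu\tau_1$.

Finally, $\theta\ge\kappa-\frac\nu2\log(n/d)>0$, and $F$ increases along the flow. Lemma 3(i) gives the rank bound, after decreasing $c_\rho$ if necessary. ∎

### C.2 Proof of Theorem 2

If $Z^\infty$ is a global maximizer, Lemma 3(iii) gives $\Sigma_1(T)\succ\Sigma_2(T)$ for all large $T$. Proposition 2 then gives $W_1\succeq W_2$. Apply Lemma 1. ∎

### C.3 Proof of Theorem 3

The hypotheses imply $\nu\to0$ and $1/\nu=O(\log m)$. The conclusions depend on the initialization only through $(W_1,W_2)$. By the central limit theorem and Skorokhod's representation, we may assume that, almost surely,

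$$
b_0=O(m^{-1/2}),\qquad \sqrt{m_1m_2/m}\,(W_1-W_2)\to G .
$$

Fix such a realization in which no $g_i$ equals $0$, $\omega a_1$ or $-\omega a_2$. Let $\hat r_1,\hat r_2$ be the two counts in the theorem. It suffices to prove that $r_k=\hat r_k$, together with the structural claims, along a further subsequence of any given subsequence.

**A commuting trajectory.** Let $\tilde\Sigma_k$ solve (2) from

$$
\tilde B_1(0)=\pi_2(W_1-W_2),\qquad \tilde B_2(0)=-\pi_1(W_1-W_2).
$$

These matrices are diagonal in a common orthonormal basis. Proposition 3 applies to each coordinate, with the classes exchanged when $g_i<0$. Choose $A$ and $L$ large enough for all coordinates, with $A$ also large enough that Proposition 1(i) applies to both trajectories up to $t_1$. Put $T=t_1+L/\nu$.

**Comparison before $t_1$.** The difference $\Xi=B-\tilde B$ starts at $(\bar B(0),\bar B(0))$, which lies in the kernel of $\mathcal L$. The remainder in (6) is smooth and vanishes to second order at $B=0$. Its Lipschitz constant on the ball of radius $b$ is therefore $O(b)$. Duhamel's formula and Proposition 1(i) give

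$$
\|\Xi(\tau)\|\le b_0+Cb_0e^\tau\int_0^\tau\|\Xi(\tau')\|\,d\tau' .
$$

Apply Grönwall's inequality to the integral. Since $b_0e^{\tau(t_1)}=O(1)$, we obtain $\|\Xi\|=O(m^{-1/2}\log m)$ at $t_1$.

**Comparison after $t_1$.** Start the gradient flow of $\Phi$ at time $t_1$ from $Y_k=(\pi_k\Sigma_k)^{1/2}$ and from $\tilde Y_k=(\pi_k\tilde\Sigma_k)^{1/2}$. Let $z(t)=\|Y-\tilde Y\|_F$. The matrix square root is $\frac12$-Hölder, so $z(t_1)\le m^{-1/4+o(1)}$.

Let $\Lambda(t)$ be the positive part of the largest eigenvalue of $\nabla^2\Phi(\tilde Y(t))$. Lemma 2 and Proposition 3(ii) give, for every fixed $\xi$,

$$
\dot z\le(\Lambda+Cz)z,\qquad \int_{t_1}^T\Lambda\,dt\le\frac{CL\xi}\nu+O_\xi(1).
$$

Since $\xi$ is arbitrary, the integral is $o(1/\nu)=o(\log m)$. As long as $z\le\nu$, the term $Cz$ contributes only $O(1)$ to the exponent. A continuity argument now yields

$$
z(T)\le m^{-1/4+o(1)}=o(\nu).
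$$

**The limiting ranks.** By Proposition 3(i), $\tilde\Sigma_k(T)$ has $\hat r_k$ eigenvalues of order $1/\nu$, and its other eigenvalues are at most $\nu/2$. The large eigenvalues of the two classes occupy disjoint coordinates.

It follows that $\Sigma_k(T)$ has at most $\hat r_k$ eigenvalues that are at least $\nu$. Lemma 4 gives $r_k\le\hat r_k$.

The gradient of $\Phi$ is bounded between $Y(T)$ and $\tilde Y(T)$. Evaluating $\Phi(\tilde Y(T))$ coordinatewise, and using the monotonicity of $F$ and Lemma 3(ii), we get

$$
\sum_k\hat r_k(1-\pi_k)\log\frac1\nu-O(1)\le2F(Z^\infty)\le\sum_kr_k(1-\pi_k)\log\frac1\nu . \tag{11}
$$

Since $\nu\to0$, this forces $r_k=\hat r_k$ for large $m$.

**The structure of the limit.** All matrices below are evaluated at $Z^\infty$. By (11) and Lemma 3(ii), every nonzero eigenvalue $x$ of $\Sigma_k$ satisfies

$$
(1-\pi_k)\log(1+\pi_kx)-\nu\pi_kx\ge(1-\pi_k)\log(1/\nu)-O(1).
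$$

Hence $x$ is of order $1/\nu$. If $\operatorname{rank}\Sigma<r_1+r_2$, then (1) would be at most the upper bound in (11) minus $\log(1/\nu)$, up to $O(1)$. This contradicts the lower bound in (11). So the ranges of $\Sigma_1$ and $\Sigma_2$ intersect trivially.

Let $v$ be an eigenvector of $\Sigma_1$ with eigenvalue $x>0$. Stationarity gives $Ev=((1+x)^{-1}+\nu)v$. Thus $v$ is also an eigenvector of $\Sigma$, and hence of $\Sigma_2$. The trivial intersection forces $\Sigma_2v=0$. This proves that the two classes are orthogonal.

Stationarity now reads $f_k'(\pi_kx)=0$ for each nonzero eigenvalue $x$ of $\Sigma_k$. The two positive roots of $f_k'$ have product $\pi_k$, so $\pi_kx$ is the larger one. For small $\nu$, that root maximizes $f_k$. Therefore $2F(Z^\infty)=r_1f_1^*+r_2f_2^*$. ∎

The statements about global maximizers in Section 3.3 follow from this identity and Lemma 3(iii).
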